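\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\MK}{\mathcal M_K}
\newcommand{\ph}{\varphi}
\newcommand{\oP}{\overline\Phi}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[The replacement error for random sums]{The order of Lindeberg's replacement error for random sums of bounded martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the largest error that can arise when the summands of a random sum are replaced by Gaussian variables. The summands are martingale differences with conditional variance one, bounded by $K>1$, and the summation variable is independent of them. For the Kolmogorov distance its law is arbitrary. For the tail at a given level $x\ge0$ we require its nonzero values to be at least a constant times $x^{3/2}$. Besides Cram\'er's term, the error contains a Besov type norm of the weighted law of the summation variable, for which we give sharp entropy bounds. For geometric sums we obtain the Laplace tail, with the exact order of the relative error, on the moderate deviation scales studied by Eichelsbacher and L\"owe. Bolthausen's logarithm disappears in this case. It persists for Poisson sums, and its square root can return under arbitrarily small relative perturbations of the geometric law.
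\end{abstract}

\maketitle

\section{Introduction}

Lindeberg's proof \cite{Lin} of the central limit theorem exchanges the summands, one after another, for Gaussian variables with the same mean and variance. Eichelsbacher and L\"owe \cite{EL} observed that this exchange is accurate enough to yield moderate deviation principles. They applied it to martingales with bounded differences and conditional variance one \cite[Theorem 2.3]{EL}, and to random sums
$$
S_\nu=X_1+\dots+X_\nu
$$
of i.i.d.\ variables with an independent summation variable $\nu$ \cite[Theorems 3.4 and 3.10]{EL}. In each case $\log\P(S_\nu>x)$ behaves like $\log\P(G_\nu>x)$, where $G_n$ is a sum of $n$ independent standard Gaussian variables. If $\nu$ is geometric with parameter $p\to0$, for instance, then $\log\P(\sqrt p\,S_\nu>y)\sim-\sqrt2\,y$ for $y$ of order $p^{-\alpha}$, $0<\alpha<1/2$.

We ask how far such statements can be sharpened if one compares the probabilities instead of their logarithms. We do so for the combination of the two settings of \cite{EL}. Let $\MK$, $K>1$, be the class of martingale difference sequences that are bounded by $K$ and have conditional variance one. For $\nu$ with values in $\N_0$, independent of the summands, put
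$$
\Delta(\nu,x):=\sup_{(X_i)\in\MK}\bigl|\P(S_\nu>x)-\P(G_\nu>x)\bigr|,
\qquad \delta(\nu):=\sup_{x\in\R}\Delta(\nu,x).
$$

Much is known when $\nu=n$ is constant. Bolthausen \cite{Bol} proved the rate $n^{-1/2}\log n$ for the Kolmogorov distance and showed that, unlike for independent summands, the logarithm cannot be removed. Grama and Haeusler \cite{GH} and Fan, Grama and Liu \cite{FGL} bounded the relative error. For $n\ge2$ and $0\le a\le c\sqrt n$, the result of \cite{FGL} gives
\begin{equation}\label{known}
\Bigl|\log\frac{\P(S_n>a\sqrt n)}{\P(G_n>a\sqrt n)}\Bigr|\le C\,\frac{a^3+(1+a)\log n}{\sqrt n}.
\end{equation}
See \cite{FS} for random conditional variances and \cite{FKS} for several dimensions. For random sums of \emph{independent} variables there are bounds without a logarithm, see e.g.\ \cite{Doe,KD}. Martingales that are randomized through weights, rather than through the number of summands, are studied in \cite{DMP}. For the sums considered here, conditioning on $\nu$ and applying \eqref{known} retains the logarithm whatever the law of $\nu$ is. Nor does conditioning give a lower bound, because a martingale that is badly approximated at one time may be well approximated at most other times, and it does not know $\nu$.

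Our main result is a lower bound, with a matching upper bound, in terms of the law of $\nu$. For a summable sequence $q=(q_n)_{n\ge1}$ consider the moving averages and their variation across scales,
\begin{equation}\label{defV}
\bar q_j(m):=2^{-j}\sum_{m<n\le m+2^j}q_n,\qquad
V(q):=\sum_{j\ge0}\sum_{m\ge0}\bigl|\bar q_j(m)-\bar q_{j+1}(m)\bigr|.
\end{equation}
This is a discrete version, on the half line, of the norm of the Besov space $B^0_{1,1}$. We show that
\begin{equation}\label{intro}
\Delta(\nu,x)\asymp V(q)+\sum_{n\ge1}q_n\frac{x^2}{n},
\qquad q_n=\P(\nu=n)\,\frac{e^{-x^2/2n}}{\sqrt{2\pi n}},
\end{equation}
whenever $x\ge0$ and the nonzero values of $\nu$ are at least $Ax^{3/2}$. This is the usual Cram\'er zone. The constant $A$ and the constants implicit in $\asymp$ depend only on $K$. Without any condition on $\nu$, the distance $\delta(\nu)$ has the order of the right hand side of \eqref{intro} at $x=0$.

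If $\nu$ has a log-concave law with mean $\mu\ge1$, this gives
$$
\delta(\nu)\asymp\mu^{-1/2}\log\bigl(2+\mu\max_n\P(\nu=n)\bigr).
$$
So Poisson summation keeps Bolthausen's logarithm and geometric summation removes it. In the geometric case the largest relative error of the Laplace approximation has the order $(1+y)\sqrt p$ for small $p$ and $0\le y\le cp^{-1/2}$. In general, however, the spread of $\nu$ does not determine the error. For $p$ along a sequence tending to zero and any $\eta\in(0,1]$, we change each geometric point probability by a factor between $1-\eta$ and $1+\eta$ and obtain
$$
\delta(\nu)\asymp\sqrt p\,\bigl(1+\eta\sqrt{\log(1/p)}\bigr).
$$

Section 2 contains a local estimate for a fixed number of summands. In Section 3 we prove \eqref{intro} and apply it to the summation variables of \cite{EL}. In Section 4 we compare $V$ with an entropy and construct the irregular examples.

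\section{Martingales with a fixed number of summands}

From now on $K>1$ is fixed. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $K$. We write $\ph_t$ for the density of $\mathcal N(0,t)$ and $\oP_t(z):=\int_z^\infty\ph_t$. The class $\MK$ consists of the sequences with the following property.

\begin{ass}\label{mart}
The sequence $(X_i)_{i\ge1}$ is adapted to a filtration $(\mathcal F_i)_{i\ge0}$, and almost surely $|X_i|\le K$, $\E[X_i|\mathcal F_{i-1}]=0$ and $\E[X_i^2|\mathcal F_{i-1}]=1$ for all $i$.
\end{ass}

We put $\kappa_m:=\E[X_{m+1}^3|\mathcal F_m]$, so that $|\kappa_m|\le K$. Our first use of the replacement method shows that, after smoothing on a bounded scale, the law of $S_n$ is comparable to the Gaussian law.

\begin{theorem}\label{local}
There are $T\ge1$ and $\varepsilon\in(0,1]$, depending only on $K$, with the following property. Under Assumption \ref{mart} let
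$$
\rho_n(y):=\E\ph_T(y-S_n),\qquad \lambda_n:=\bigl(\varepsilon/(n+T)\bigr)^{1/3}.
$$
Then for all $n\ge0$, $y\in\R$ and $|\lambda|\le\lambda_n$
\begin{equation}\label{loc1}
|\rho_n(y)-\ph_{n+T}(y)|\le\frac{e^{-\lambda y+\lambda^2(n+T)/2}}{2\sqrt{2\pi(n+T)}}.
\end{equation}
In particular,
\begin{equation}\label{loc2}
\max\{\rho_n(y),\ph_{n+T}(y)\}\le(n+T)^{-1/2}e^{-\lambda y+\lambda^2(n+T)/2},
\end{equation}
and
\begin{equation}\label{loc3}
\tfrac12\ph_{n+T}(y)\le\rho_n(y)\le\tfrac32\ph_{n+T}(y)\qquad\text{if }|y|\le\lambda_n(n+T).
\end{equation}
\end{theorem}

\begin{proof}
We combine the replacement with an induction, in the spirit of \cite{Bol}. In this proof the constants do not depend on $T$ or $\varepsilon$. We start from the identity
\begin{equation}\label{tilt}
\ph_s(z)=e^{-\lambda z+\lambda^2s/2}\ph_s(z-\lambda s).
\end{equation}
It shows that \eqref{loc1} implies \eqref{loc2}. The choice $\lambda=y/(n+T)$ in \eqref{loc1} gives \eqref{loc3}.

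For $|\lambda|\le1$ and $r\ge1$ put $\psi_r(z):=e^{-\lambda z+\lambda^2r/2}\ph_{2r}(z-\lambda r)$. Let $\max\{1,r-1\}\le s\le r$ and $0\le i\le5$. Then $|\ph_s^{(i)}|\le Cs^{-i/2}\ph_{3s/2}$, and $\ph_{3s/2}(w+v)\le C\ph_{2r}(w)$ for $|v|\le K+1$. Differentiating \eqref{tilt} therefore yields
\begin{equation}\label{deriv}
|\ph_s^{(i)}(z+u)|\le C\bigl(|\lambda|^i+r^{-i/2}\bigr)\psi_r(z),\qquad z\in\R,\ |u|\le K.
\end{equation}

Let $f_t$ be either $\ph_t$ or $\oP_t$, and abbreviate $r=n-m+T$. Lindeberg's telescoping sum reads
$$
\E f_T(y-S_n)-f_{n+T}(y)=\sum_{m=0}^{n-1}\E\bigl[f_{r-1}(y-S_m-X_{m+1})-f_r(y-S_m)\bigr].
$$
Condition on $\mathcal F_m$ and expand in $X_{m+1}$ and in the time parameter. As $\partial_tf_t=\frac12f_t''$, the terms of order at most two cancel. The third order term is $-\frac16\kappa_mf_r'''(y-S_m)$, and the remainder involves only $f_s^{(4)}$ and $f_s^{(5)}$, $r-1\le s\le r$, at points within distance $K$ of $y-S_m$. By \eqref{deriv},
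\begin{equation}\label{lind}
\begin{split}
\E f_T(y-S_n)-f_{n+T}(y)={}&-\frac16\sum_{m<n}\E\bigl[\kappa_mf_r'''(y-S_m)\bigr]\\
&+O\Bigl(\sum_{m<n}\bigl(|\lambda|^3+r^{-3/2}\bigr)\E\psi_r(y-S_m)\Bigr).
\end{split}
\end{equation}
For $f_t=\ph_t$ the first sum can be absorbed in the second one, again by \eqref{deriv}.

We now prove \eqref{loc1}. It is trivial for $n=0$. Suppose that it holds for all $m<n$, and let $|\lambda|\le\lambda_n\le\lambda_m$. By \eqref{tilt}, the bound \eqref{loc2} for $\rho_m$ says that
$$
\E\bigl[e^{\lambda S_m}\ph_T(w-S_m)\bigr]\le(m+T)^{-1/2}e^{\lambda^2m/2}\qquad\text{for all }w\in\R.
$$
After a convolution in $w$ we may replace $\ph_T$ by $\ph_{2r}$. Hence
\begin{equation}\label{psi}
\E\psi_r(y-S_m)\le(m+T)^{-1/2}e^{-\lambda y+\lambda^2(n+T)/2}.
\end{equation}
Moreover, $\sum_{m<n}(m+T)^{-1/2}\le2\sqrt{n+T}$ and $\sum_{m<n}r^{-3/2}\le2T^{-1/2}$. Treating $m<n/2$ and $m\ge n/2$ separately we find
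\begin{equation}\label{sum}
\sum_{m<n}\frac{|\lambda|^3+(n-m+T)^{-3/2}}{\sqrt{m+T}}\le\frac{2\varepsilon+9T^{-1/2}}{\sqrt{n+T}}.
\end{equation}
If $T$ is large and $\varepsilon$ is small, \eqref{lind}, \eqref{psi} and \eqref{sum} give \eqref{loc1} for $n$.
\end{proof}

These values of $T$ and $\varepsilon$ are kept for the rest of the paper.

\section{Random sums}

The leading terms in \eqref{lind} that belong to different values of $\nu$ can cancel each other. We first show that $V$ measures what is left after this cancellation. Then we construct a martingale for which all the remaining terms have the same sign.

\subsection{Variation across scales}

Write $\|q\|:=\sum_{n\ge1}|q_n|$. The functional $V$ in \eqref{defV} takes values in $[0,\infty]$. It is absolutely homogeneous and countably subadditive. We also use the maximal function
$$
M_q(m):=\sup_{h\in\N}\frac1h\sum_{m<n\le m+h}q_n.
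$$

\begin{lemma}\label{Vlemma}
Let $q\ne0$ be nonnegative and summable.
\begin{enumerate}[(a)]
\item $\|q\|\le V(q)$ and $\sum_{m\ge0}M_q(m)\le2V(q)$.
\item $V(q)\le C\|q\|\log\bigl(2+\|q\|^{-1}\sum_nn|q_{n+1}-q_n|\bigr)$ and $V(q)\le C\sum_nq_n\log(2n)$.
\item If $0\le w_n\le1$ and $|w_{n+1}-w_n|\le1/n$ for all $n$, then $V((w_nq_n)_n)\le CV(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\bar q_j(m)\to0$ as $j\to\infty$, we have $\sum_m\max_j\bar q_j(m)\le V(q)$. It remains to note that $\bar q_0(m)=q_{m+1}$ and $M_q(m)\le2\max_j\bar q_j(m)$.

(b) With $h=2^j$ we have
$$
|\bar q_j(m)-\bar q_{j+1}(m)|=\frac1{2h}\Bigl|\sum_{m<n\le m+h}(q_n-q_{n+h})\Bigr|
\le\min\Bigl\{\frac12\sum_{m<n<m+2h}|q_{n+1}-q_n|,\ \bar q_{j+1}(m)\Bigr\}.
$$
Fix $\theta\in(0,1]$. For $h\le\theta(m+1)$ use the first bound. The term $|q_{n+1}-q_n|$ then occurs only if $h\le\theta n$, and for at most $2h$ values of $m$. Its total weight is thus at most $2\theta n$. For $h>\theta(m+1)$ use the second bound. Then $q_n$ occurs only if $h>\theta n/3$, with weight at most $\min\{1,n/2h\}$ for each such $h$. Altogether
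$$
V(q)\le2\theta\sum_nn|q_{n+1}-q_n|+C\|q\|\log(2/\theta).
$$
The choice $\theta=\min\{1,\|q\|/\sum_nn|q_{n+1}-q_n|\}$ proves the first claim. Applying it to point masses and using subadditivity gives the second.

(c) The $j$th moving average of $(w_nq_n)_n$ at $m$ differs from $w_{m+1}\bar q_j(m)$ by at most $2^{-j}\sum_{m<n\le m+2^j}|w_n-w_{m+1}|q_n$. After summation over $m\ge0$ the weight of $q_n$ is at most $2^{j+1}/n$ if $2^j\le n/2$, and at most $n2^{-j}$ otherwise. Summing over $j$ gives $V((w_nq_n)_n)\le V(q)+C\|q\|$, and (a) applies.
\end{proof}

The next lemma is a one-sided form of the classical fact that Besov norms can be computed with different kernels, see \cite{Tri}. We give a proof by Calder\'on's reproducing formula. The polynomial device in its last part is of the kind used by Rychkov \cite{Ry}.

\begin{lemma}\label{besov}
For nonnegative summable $q$ we have $V(q)\asymp\|q\|+U(q)$, where
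$$
U(q):=\sum_{m\ge0}\int_\R\Bigl|\sum_{n>m}q_n\ph_{n-m}''(y)\Bigr|\,dy.
$$
\end{lemma}

\begin{proof}
All kernels in this proof are integrable functions that vanish on $(-\infty,0]$. For such a kernel put
$$
[f]:=\int_0^\infty\Bigl|\sum_nq_nf(n-u)\Bigr|\,du.
$$
Then $[f]\le\|f\|_1\|q\|$ and $[f*g]\le\|g\|_1[f]$. With $a_j:=2^{-j}\one_{(0,2^j]}$ and $d_j:=a_j-a_{j+1}$ we have $V(q)=\sum_{j\ge0}[d_j]$.

For $y>0$ let $k_y(t):=-\ph_t'(y)$, $t>0$. This is the density of the Brownian passage time to the level $y$, with Laplace transform $e^{-y\sqrt{2s}}$. Its derivative in $y$ is
$$
\dot k_y(t)=-\ph_t''(y)=y^{-3}\dot k_1(t/y^2).
$$
The kernel $\dot k_1$ has integral zero and bounded variation, and it is $O(t^{-3/2})$. Since $|\ph_t''|\le t^{-3/2}$, the region $|y|\le1$ contributes $O(\|q\|)$ to $U(q)$. For $y\ge1$ the integral $\int|\dot k_y(\lceil t\rceil)-\dot k_y(t)|\,dt$ is at most the total variation of $\dot k_y$, which is $Cy^{-3}$. Therefore
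$$
U(q)=2\widetilde U+O(\|q\|),\qquad \widetilde U:=\int_1^\infty[\dot k_y]\,dy.
$$

We need two more families of kernels,
$$
b_j:=3a_j^{*2}-2a_j^{*3},\qquad e_j:=3(a_j+a_{j+1})-2\bigl(a_j^{*2}+a_j*a_{j+1}+a_{j+1}^{*2}\bigr).
$$
They satisfy $\int b_j=1$, $\int e_j=0$ and $b_j-b_{j+1}=e_j*d_j$. Each of $b_j$, $d_j$, $e_j$, $k_y$ and $y\dot k_y$ has the form $s^{-1}F(\cdot/s)$, where the scale $s$ is $2^j$ or $y^2$, and $F$ is one of five fixed functions of bounded variation with $\int(1+t^{1/4})|F(t)|\,dt<\infty$. If $f$ and $g$ are two of these kernels, with scales $s$ and $s'$, then $\|f(\cdot-t)-f\|_1\le C\min\{1,t/s\}\le C(t/s)^{1/4}$ for $t>0$, and so
\begin{equation}\label{orth}
\Bigl\|f*g-f\int g\Bigr\|_1\le C(s'/s)^{1/4}.
\end{equation}
In particular,
$$
\|d_j*y\dot k_y\|_1+\|e_j*y\dot k_y\|_1\le C\omega_j(y),\qquad \omega_j(y):=\min\{2^j/y^2,\,y^2/2^j\}^{1/4}.
$$
Observe that $\sum_j\omega_j(y)\le C$ and $\int_0^\infty\omega_j(y)\,dy/y\le C$.

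To bound $V(q)$ we use the identity
$$
d_j*k_2=4\int_1^\infty(y-1)\,d_j*\dot k_y*\dot k_y\,dy.
$$
It holds because the integral converges in $L^1$ and both sides have the same Laplace transform. Together with \eqref{orth} it gives
$$
[d_j]\le C2^{-j/4}\|q\|+C\int_1^\infty\omega_j(y)[\dot k_y]\,dy.
$$
Summing over $j$ we obtain $V(q)\le C(\|q\|+\widetilde U)$.

Conversely, $\|\dot k_y*b_j\|_1\to0$ as $j\to\infty$ by \eqref{orth}, so that $\dot k_y*b_0=\sum_j\dot k_y*e_j*d_j$ in $L^1$. Using \eqref{orth} once more,
$$
[\dot k_y]\le Cy^{-3/2}\|q\|+\frac Cy\sum_j\omega_j(y)[d_j].
$$
Integration over $y\ge1$ and Lemma \ref{Vlemma}(a) give $\|q\|+\widetilde U\le CV(q)$.
\end{proof}

\subsection{The error at a given level}

Let $\nu$ take values in $\N_0$, be independent of the summands, and put $p_n:=\P(\nu=n)$. For $x\ge0$ the event $\{\nu=0\}$ contributes to neither of the two tail probabilities. We set $A:=(128\,T/\varepsilon)^{1/2}$.

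\begin{ass}\label{zone}
We have $x\ge0$, and $p_n=0$ for $1\le n<Ax^{3/2}$.
\end{ass}

\begin{theorem}\label{main}
Suppose that Assumption \ref{zone} holds. Put $q_n:=p_n\ph_n(x)$ for $n\ge1$ and $W:=\sum_nq_nx^2/n$. Then
$$
c\,\bigl(V(q)+W\bigr)\le\Delta(\nu,x)\le C\,\bigl(V(q)+W\bigr).
$$
\end{theorem}

\begin{remark}
Up to normalization, $q$ is the law of $\nu$ given $\nu\ge1$ and $G_\nu=x$. As $\P(G_\nu>x)\asymp\sum_nq_n\,n/(x+\sqrt n)$, the theorem also determines the order of the relative error. For constant $\nu$ it shows that \eqref{known} is sharp throughout the zone of Assumption \ref{zone}. By Lemma \ref{Vlemma}(b), Cram\'er's term $W$ dominates as soon as $x^2/n\ge\log(2n)$ on the support of $q$. The martingales in the lower bound depend on $x$ and on the law of $\nu$, but are independent of $\nu$ itself.
\end{remark}

\begin{proof}
Throughout the proof $n\ge1$ runs over the values with $p_n>0$, and for each of them we take $\lambda=x/n$. By the choice of $A$ we have $0\le\lambda\le\lambda_n/4$. Consequently
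\begin{equation}\label{comp}
\frac{e^{-\lambda x+\lambda^2(n+T)/2}}{\sqrt{n+T}}\asymp\ph_{n+T}(x)\asymp\ph_n(x),
\qquad
\Bigl|\frac{\ph_{n+T}(x)}{\ph_n(x)}-1\Bigr|\le\frac Cn\Bigl(1+\frac{x^2}n\Bigr).
\end{equation}
Define
$$
h_m(s):=\sum_{n>m}p_n\ph_{n-m}''(x-s),\qquad g_m:=h_m*\ph_T,\qquad
\Lambda:=\sum_{m\ge0}\int|h_m|\,\ph_{m+T}.
$$
We will show that $\Delta(\nu,x)\asymp\Lambda+\|q\|$, and then identify the right hand side.

\smallskip
\emph{Step 1: The replacement.} Since $|\one_{\{s>x\}}-\oP_T(x-s)|\le C\ph_T(x-s)$, it follows from \eqref{loc2} and \eqref{comp} that
$$
|\P(S_n>x)-\E\oP_T(x-S_n)|+|\P(G_n>x)-\oP_{n+T}(x)|\le C\ph_n(x).
$$
Apply \eqref{lind} with $f_t=\oP_t$ and $y=x$. By \eqref{psi}, \eqref{sum} and \eqref{comp} the remainder is $O(\ph_n(x))$. Averaging over $n$ we obtain, for every sequence in $\MK$,
\begin{equation}\label{first}
\P(S_\nu>x)-\P(G_\nu>x)=\frac16\sum_{m\ge0}\E\bigl[\kappa_mg_m(S_m)\bigr]+O(\|q\|).
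\end{equation}
The sums over $m$ and $n$ may be interchanged. Indeed, by \eqref{deriv} and \eqref{psi} the double series is dominated by $C\sum_nq_n(x^2/n+\log(2n))$, which is finite as $q_n\le p_n/\sqrt n$. By \eqref{deriv} and \eqref{loc2} the same bound applies to the double series in $\Lambda$.

\smallskip
\emph{Step 2: Passing to the Gaussian law.} We claim that for every sequence in $\MK$
\begin{equation}\label{second}
\tfrac12\Lambda-C\|q\|\le\sum_{m\ge0}\E|g_m(S_m)|\le\tfrac32\Lambda+C\|q\|.
\end{equation}
Let $\xi\sim\mathcal N(0,T)$ be independent of the martingale. Then $S_m+\xi$ has the density $\rho_m$, and $g_m(s)=\E h_m(s+\xi)$. The Gaussian Poincar\'e inequality in $L^1$ (see \cite{Pis}) states that $\E|f(\xi)-\E f(\xi)|\le\sqrt{\pi T/2}\,\E|f'(\xi)|$ for smooth Lipschitz functions $f$. Applied conditionally on $S_m$ it yields
$$
0\le\int|h_m|\rho_m-\E|g_m(S_m)|\le C\int|h_m'|\rho_m.
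$$
By \eqref{deriv} and \eqref{loc2},
$$
\int|\ph_{n-m}'''(x-s)|\rho_m(s)\,ds\le C\,\frac{\lambda^3+(n-m)^{-3/2}}{\sqrt{m+T}}\,e^{-\lambda x+\lambda^2(n+T)/2}.
$$
As $n-m\asymp n-m+T$, \eqref{sum} and \eqref{comp} show that $\sum_m\int|h_m'|\rho_m\le C\|q\|$.

It remains to compare $\int|h_m|\rho_m$ with $\int|h_m|\ph_{m+T}$. On $B_m:=\{|s|\le\lambda_m(m+T)\}$ we use \eqref{loc3}. Outside $B_m$ both densities are at most $e^{-\lambda_m|s|/2}$, by \eqref{loc2} with the parameters $\pm\lambda_m$. For $n>m$ we have $\lambda\le\lambda_m/4$, so \eqref{deriv} gives
$$
|\ph_{n-m}''(x-s)|\le C(n-m)^{-1/2}e^{-x^2/2n}e^{\lambda_m|s|/4}\le C\sqrt{m+1}\,\ph_n(x)\,e^{\lambda_m|s|/4}.
$$
Here we used $(n-m)(m+1)\ge n$. Hence
$$
\sum_{m\ge0}\int_{B_m^c}|h_m|(\rho_m+\ph_{m+T})\le C\|q\|\sum_{m\ge0}\frac{\sqrt{m+1}}{\lambda_m}\,e^{-\lambda_m^2(m+T)/4}\le C\|q\|,
$$
and \eqref{second} follows. Together with \eqref{first} this proves $\Delta(\nu,x)\le C(\Lambda+\|q\|)$.

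\smallskip
\emph{Step 3: Two constructions.} As in the examples of \cite{Bol}, we let the law of a step depend on the current position. Let $(\zeta_i)_i$ be i.i.d.\ with
\begin{equation}\label{zeta}
\P(\zeta_i=K)=\frac1{1+K^2},\qquad\P(\zeta_i=-1/K)=\frac{K^2}{1+K^2}.
\end{equation}
Their first three moments are $0$, $1$ and $K-1/K>0$. Put $X_{m+1}:=\zeta_{m+1}$ if $g_m(S_m)\ge0$, and $X_{m+1}:=-\zeta_{m+1}$ otherwise. This sequence belongs to $\MK$, and $\kappa_mg_m(S_m)=(K-1/K)|g_m(S_m)|$. By \eqref{first} and \eqref{second},
\begin{equation}\label{low1}
\Delta(\nu,x)\ge c\Lambda-C\|q\|.
\end{equation}

To dispose of the negative term we move an atom across the level $x$. Let $z:=\lfloor x\rfloor$. For $0\le u\le\min\{1,K-1\}$ let $X_1$ have the law
$$
b\,(\delta_{x-z+u}+\delta_{x-z-1+u})+w_-\delta_{-K}+w_0\delta_0+w_+\delta_K,
$$
where $w_-,w_0,w_+$ are determined by requiring mass one, mean zero and variance one. For $b=0$ they equal $\frac1{2K^2}$, $1-\frac1{K^2}$, $\frac1{2K^2}$. So they remain positive for some $b>0$ that depends only on $K$, and they are continuous in $u$. Let the later summands be independent symmetric signs, and let $R_n$ denote a sum of $n$ such signs. As $u\downarrow0$, the probability $\P(S_\nu>x)$ tends to its value at $u=0$ plus
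$$
b\sum_np_n\,\P\bigl(R_{n-1}\in\{z,z+1\}\bigr).
$$
This quantity is therefore at most $2\Delta(\nu,x)$. Since $x<n^{2/3}$, one of $z$ and $z+1$ is a possible value of $R_{n-1}$, and by Stirling's formula its probability is at least $c\ph_n(x)$. Thus $\Delta(\nu,x)\ge c\|q\|$. With \eqref{low1} we arrive at
\begin{equation}\label{DL}
\Delta(\nu,x)\asymp\Lambda+\|q\|.
\end{equation}

\smallskip
\emph{Step 4: The size of $\Lambda$.} Dropping the absolute values and using \eqref{comp} gives
\begin{equation}\label{LW}
\Lambda\ge\sum_np_n\,n\,\ph_{n+T}''(x)=\sum_np_n\frac n{n+T}\Bigl(\frac{x^2}{n+T}-1\Bigr)\ph_{n+T}(x)\ge cW-C\|q\|.
\end{equation}
Next, substitute $s=x-y$ and $t=n-m$, and write $N=n+T$. By the triangle inequality,
$$
|\Lambda-U(q)|\le\sum_np_n\sum_{t=1}^n\int|\ph_t''(y)|\,\bigl|\ph_{N-t}(x-y)-\ph_n(x)\bigr|\,dy.
$$
By \eqref{comp} and $\|\ph_t''\|_1\le C$, replacing $\ph_n(x)$ by $\ph_N(x)$ changes the right hand side by $O(\|q\|+W)$. With $\theta=t/N$, the formula for the Brownian bridge reads $\ph_t(y)\ph_{N-t}(x-y)=\ph_N(x)\ph_{t(1-\theta)}(y-\theta x)$. Hence, with $a=x\sqrt t/N$,
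$$
\int|\ph_t''(y)|\,\bigl|\ph_{N-t}(x-y)-\ph_N(x)\bigr|\,dy
=\frac{\ph_N(x)}t\int|w^2-1|\,\bigl|\ph_{1-\theta}(w-a)-\ph_1(w)\bigr|\,dw.
$$
The last integral is at most $C(\theta+a+a^2)$. This follows from the mean value theorem if $\theta\le1/2$ and $a\le1$, and from the trivial bound $4+a^2$ otherwise. Finally, $\sum_{t\le n}(\theta+a+a^2)/t\le C(1+x^2/n)$. We conclude that
$$
|\Lambda-U(q)|\le C(\|q\|+W).
$$
Combining this with \eqref{DL}, \eqref{LW} and Lemma \ref{besov} we get
$$
\Delta(\nu,x)\asymp\Lambda+\|q\|+W\asymp U(q)+\|q\|+W\asymp V(q)+W,
$$
as asserted.
\end{proof}

If Assumption \ref{zone} fails for some $x>0$, it still holds for $\nu':=\nu\one_{\{\nu\ge Ax^{3/2}\}}$. By Azuma's inequality \cite{Az} and the Gaussian tail bound, both $\P(S_n>x)$ and $\P(G_n>x)$ are at most $e^{-x^2/(2K^2n)}$. Therefore
\begin{equation}\label{trunc}
|\Delta(\nu,x)-\Delta(\nu',x)|\le\sum_{1\le n<Ax^{3/2}}p_n\,e^{-x^2/(2K^2n)}.
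\end{equation}

\subsection{The Kolmogorov distance}

For the supremum over all levels no condition on the summation variable is needed.

\begin{theorem}\label{kolm}
For every law of $\nu$ on $\N_0$ we have $\delta(\nu)\asymp V(v)$, where $v_n:=p_n/\sqrt n$, $n\ge1$.
\end{theorem}

\begin{remark}
For independent summands in $\MK$ the Berry--Esseen theorem gives the bound $C\|v\|$. Along a family of summation variables, a bound of this order holds on all of $\MK$ if and only if $V(v)/\|v\|$ stays bounded.
\end{remark}

\begin{proof}
The lower bound is Theorem \ref{main} at $x=0$. Since $\MK$ is invariant under a change of sign, it suffices to prove the upper bound for $x\ge0$. Let $q_n=p_n\ph_n(x)$, and let $q'$ be the restriction of $q$ to $n\ge Ax^{3/2}$. Lemma \ref{Vlemma}(c) with $w_n=e^{-x^2/2n}$ gives $V(q)\le CV(v)$. For $n<Ax^{3/2}$ we have $x^2/n\ge cn^{1/3}$. So the right hand side of \eqref{trunc} is at most $C\|v\|$, and by Lemma \ref{Vlemma}(b) the same is true for $V(q-q')$. Also $\sum_nq_nx^2/n\le C\|v\|$. Theorem \ref{main}, applied to $\nu'$, now yields $\Delta(\nu,x)\le C(V(v)+\|v\|)\le CV(v)$.
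\end{proof}

\begin{example}\label{logconc}
Let $(p_n)_{n\ge0}$ be log-concave, that is, its support is an interval and $p_n^2\ge p_{n-1}p_{n+1}$. Let $\mu=\E\nu\ge1$ and $p_*=p_{n_0}=\max_np_n$. We show that
\begin{equation}\label{lc}
\delta(\nu)\asymp\frac{\log(2+\mu p_*)}{\sqrt\mu}.
\end{equation}
Put $k=\lceil e/p_*\rceil$. By unimodality $p_{n_0\pm k}\le1/k\le p_*/e$, and so log-concavity gives
\begin{equation}\label{exptail}
p_n\le p_*e^{1-|n-n_0|/k}.
\end{equation}
Markov's inequality shows that $(2\mu+1)p_*\ge1/2$, whence $k\le C\mu$. It follows from \eqref{exptail} that $\mu\asymp n_0+k$, that $\E\nu^2\le C\mu^2$, and that $p_n\le C/\mu$ for $n\le c\mu$. The last fact gives $\|v\|\le C\mu^{-1/2}$. H\"older's inequality $\mu\le\|v\|^{2/5}(\E\nu^2)^{3/5}$ gives the converse, so $\|v\|\asymp\mu^{-1/2}$.

By unimodality and summation by parts,
$$
\sum_nn|v_{n+1}-v_n|\le\|v\|+\sum_n\sqrt n\,|p_{n+1}-p_n|\le2\|v\|+2\sqrt{n_0}\,p_*.
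$$
Lemma \ref{Vlemma}(b) now gives the upper bound in \eqref{lc}. For the lower bound choose an absolute constant $B\in\N$ with $\P(|\nu-n_0|\le Bk)\ge1/2$. Then $M_v(m)\ge c\mu^{-1/2}/(n_0+Bk-m)$ for $0\le m<n_0-Bk$. The two parts of Lemma \ref{Vlemma}(a) imply $V(v)\ge c\mu^{-1/2}\log(2+n_0/k)$. As $1+n_0/k\asymp\mu p_*$, this proves \eqref{lc}.

For constant $\nu$ we recover Bolthausen's rate. For a Poisson variable $p_*\asymp\mu^{-1/2}$, and the rate is still $\mu^{-1/2}\log(2+\mu)$. For a geometric variable it is $\mu^{-1/2}$.
\end{example}

\subsection{Moderate deviations}

We return to the summation variables of \cite{EL}.

\begin{example}
Let $0<\alpha<1/2$, $0<\gamma\le2\alpha$, $\mu\to\infty$ and $N=\mu^{1+2\alpha-\gamma}$. Suppose that $\nu/N$ obeys a large deviation principle with speed $\mu^\gamma$ and a good rate function that is finite somewhere on $(0,\infty)$. This is the situation of \cite[Theorem 3.10]{EL}. With $\gamma=2\alpha$ and a degenerate rate function it includes that of \cite[Theorem 3.4]{EL}. Fix $y>0$ and put $x=y\mu^{1/2+\alpha}$. In this example $\mu$ is large, and constants may also depend on $y$ and on the rate function.

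The large deviation lower bound gives $\P(G_\nu>x)\ge e^{-C\mu^\gamma}$. By the upper bound and Azuma's inequality there is a $B$ such that the event $\{\nu\notin[N/B,BN]\}$ contributes at most $e^{-\mu^\gamma}\P(G_\nu>x)$ to either tail probability. We may thus set $\nu=0$ on this event. Then $W\asymp\mu^\gamma\|q\|$, $V(q)\le C\|q\|\log\mu$ and $\P(G_\nu>x)\asymp\|q\|N/x$. If $4\gamma<1+2\alpha$, Assumption \ref{zone} holds, and
$$
\frac{\Delta(\nu,x)}{\P(G_\nu>x)}\asymp\frac{x^3}{N^2}\asymp\mu^{2\gamma-\alpha-1/2}\to0.
$$
If $4\gamma\ge1+2\alpha$, take the i.i.d.\ variables \eqref{zeta}. Since $x=o(N)$, Cram\'er's expansion \cite[Chapter VIII]{Pet} gives
$$
\log\frac{\P(S_n>x)}{\P(G_n>x)}=\Bigl(\frac{K-1/K}6+o(1)\Bigr)\frac{x^3}{n^2}+o(1)\ge c,
$$
uniformly for $n\in[N/B,BN]$. So the two tail probabilities are asymptotically equivalent, uniformly over $\MK$, exactly when $4\gamma<1+2\alpha$. Here $W$ dominates, and the conclusion could also be drawn from \eqref{known} and Cram\'er's expansion.
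\end{example}

\begin{example}
Let $p_n=p(1-p)^{n-1}$, $n\ge1$. In this case we treat the central and the moderate levels together. Let $x=y/\sqrt p$, where $p\le c_0$ and $0\le y\le c_0/\sqrt p$ for a sufficiently small $c_0=c_0(K)$. Put $\theta=-\log(1-p)$ and $\sigma=\sqrt{2\theta}$, so that $\sigma x=\sqrt2\,y+O(py)$.

We can write $\nu=\lceil\tau\rceil$ with $\tau$ exponentially distributed with rate $\theta$. The function $t\mapsto\oP_t(x)$ is nondecreasing, $\E\oP_\tau(x)=\frac12e^{-\sigma x}$, and $\E\oP_{\tau+1}(x)\le e^\theta\,\E\oP_\tau(x)$. Hence
\begin{equation}\label{lap}
\P(G_\nu>x)=\tfrac12e^{-\sqrt2y}\bigl(1+O(p(1+y))\bigr).
\end{equation}
Since $y\le\sqrt{c_0x}$, the right hand side of \eqref{trunc} is at most
\begin{equation}\label{geotrunc}
pAx^{3/2}e^{-\sqrt x/(2K^2A)}\le Cp\,e^{-\sqrt2y}.
\end{equation}

Let $q$ and $W$ belong to $\nu'$, so that $q$ is supported on $n\ge n_1:=\max\{1,\lceil Ax^{3/2}\rceil\}$. For these $n$ and $t\in[n,n+1]$ we have $q_n\asymp\theta e^{-\theta t}\ph_t(x)$. The measure $\theta e^{-\theta t}\ph_t(x)\,dt$ on $(0,\infty)$ has mass $\theta e^{-\sigma x}/\sigma\asymp\sqrt p\,e^{-\sqrt2y}$. Its normalization $\pi$ satisfies
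$$
\int t\,d\pi=\frac x\sigma+\frac1{\sigma^2},\qquad\int\frac{x^2}t\,d\pi=\sigma x.
$$
If $Ax^{3/2}>1$, Markov's inequality gives $\pi(t<n_1)\le n_1\sigma/x\le C\sqrt{c_0}$. Otherwise $n_1=1$, $x\le1$ and $\pi(t<1)\le C\sqrt p$. In both cases $\pi(t\ge n_1)\ge1/2$. Using the Cauchy--Schwarz inequality for the lower bound on $W$, we obtain
$$
\|q\|\asymp\sqrt p\,e^{-\sqrt2y},\qquad\frac{cy^2}{1+y}\|q\|\le W\le Cy\|q\|.
$$
Moreover, $|q_{n+1}/q_n-1|\le C(\theta+1/n+x^2/n^2)$ for $n\ge n_1$, and the jump at $n_1$ satisfies $q_{n_1}\le\sum_{n\ge n_1}|q_{n+1}-q_n|$. Thus $\sum_nn|q_{n+1}-q_n|\le C(1+y)\|q\|$, and Lemma \ref{Vlemma} gives $\|q\|\le V(q)\le C\|q\|\log(2+y)$. By Theorem \ref{main},
$$
\Delta(\nu',x)\asymp(1+y)\sqrt p\,e^{-\sqrt2y}.
$$
The errors in \eqref{lap} and \eqref{geotrunc} are smaller than this by a factor $O(\sqrt p)$. We have proved the following result.
\end{example}

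\begin{theorem}\label{geo}
There is a $c_0=c_0(K)>0$ such that, if $\nu$ is geometric with parameter $p\le c_0$ and $0\le y\le c_0/\sqrt p$, then
$$
\sup_{(X_i)\in\MK}\biggl|\frac{\P(\sqrt p\,S_\nu>y)}{\frac12e^{-\sqrt2y}}-1\biggr|\asymp(1+y)\sqrt p.
$$
\end{theorem}

For $y$ of order $p^{-\alpha}$, $0<\alpha<1/2$, the relative error is thus of order $p^{1/2-\alpha}$. It tends to zero on every scale covered by \cite[Theorem 3.13]{EL}, and it no longer does so at $y=c_0p^{-1/2}$.

\section{Entropy and irregular summation variables}

Formula \eqref{lc} suggests that the logarithm counts the binary digits of $\nu$ that can be predicted. We now show that this is a lower bound in general, and that the error can be much larger. For a probability $q$ on $\N$ let $w_l$ be the mass of the block $[2^l,2^{l+1})$, and put
$$
D(q):=\sum_{l\ge0}\ \sum_{2^l\le n<2^{l+1}}q_n\log\frac{2^lq_n}{w_l},\qquad L(q):=\sum_{l\ge0}l\,w_l.
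$$
So $D(q)=\sum_lw_lD_l$, where $D_l$ is the relative entropy of $q$, conditioned on the $l$th block, with respect to the uniform law on that block.

\begin{theorem}\label{entropy}
For every probability $q$ on $\N$
$$
c\,(1+D(q))\le V(q)\le C\sqrt{(1+D(q))(1+L(q))}.
$$
\end{theorem}

\begin{proof}
The lower bound follows Stein's argument \cite{St} for the class $L\log L$. Fix $l\ge1$ with $w_l>0$. Let $N=2^l$, let $q^l$ be the restriction of $q$ to $[N,2N)$, and for $t>0$ consider the finite set $E_t=\{m\in\Z:M_{q^l}(m)>t\}$. If $\{a,\dots,b-1\}$ is a maximal interval in $E_t$, then $a-1\notin E_t$, and so $\sum_{a<n\le b}q_n^l\le2t(b-a)$. Since $q_n^l>t$ implies $n-1\in E_t$, we get
$$
\sum_nq_n^l\one_{\{q^l_n>t\}}\le2t\,|E_t|.
$$
For $t\ge2w_l/N$ the set $E_t$ lies in $[N/2,2N)$. Integration with respect to $dt/t$ over these $t$ gives
$$
w_l(D_l-\log2)\le2\sum_{N/2\le m<2N}M_q(m).
$$
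Sum over $l$ and note that $D_0=0$. By Lemma \ref{Vlemma}(a), $D(q)\le\log2+8V(q)$ and $V(q)\ge1$.

For the upper bound we use Pinsker's inequality, as Neyman \cite{Ne} does for the variation of a martingale of probabilities. By subadditivity and the Cauchy--Schwarz inequality it suffices to treat a $q$ that is supported on one block $[2^l,2^{l+1})$. Regard $\bar q_j$ as a probability on $\Z$, and let $H_j$ be its entropy. As $\bar q_{j+1}$ is the mean of $\bar q_j$ and a translate of $\bar q_j$, the increment $H_{j+1}-H_j$ is the mean of the relative entropies of these two laws with respect to $\bar q_{j+1}$. Hence
$$
H_{j+1}-H_j\ge\tfrac12\|\bar q_j-\bar q_{j+1}\|_{\ell^1(\Z)}^2.
$$
Now $H_0=l\log2-D(q)$ and $H_l\le(l+1)\log2$. So the terms with $j<l$ contribute at most $\sqrt{2l(D(q)+\log2)}$ to $V(q)$. The others contribute at most $8$, because $\sum_{m\ge0}\bar q_j(m)\le2^{l+1-j}$.
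\end{proof}

For the examples let $\nu$ have a law $u$ on one block $[2^l,2^{l+1})$. Theorem \ref{kolm} and Lemma \ref{Vlemma}(c), used with $w_n=\min\{1,\sqrt{2^l/n}\}$ and with $w_n=\min\{1,\sqrt{n/2^{l+1}}\}$, give
\begin{equation}\label{block}
\delta(\nu)\asymp V\bigl((u_n/\sqrt n)_n\bigr)\asymp2^{-l/2}V(u).
\end{equation}
For $j\le l$ the average $\bar u_j$ is a probability on $\N_0$, namely the law of $\nu$ minus an independent uniform variable on $\{1,\dots,2^j\}$. At the frequency $\pi2^{-j}$ the characteristic function of this uniform variable has modulus at least $2/\pi$, while that of the uniform law on $\{1,\dots,2^{j+1}\}$ vanishes. Therefore
\begin{equation}\label{fourier}
V(u)\ge\frac2\pi\sum_{j<l}\bigl|\E e^{i\pi\nu/2^j}\bigr|.
\end{equation}
We write $\nu=2^l+\sum_{j<l}2^j\beta_j$ with digits $\beta_j\in\{0,1\}$.

\begin{example}
Both bounds in Theorem \ref{entropy} are attained, up to constants, for $L=l$ and $D\asymp d$, for all integers $1\le d\le l$. If $u$ is uniform on $2^{l-d}$ consecutive points, then $D(u)=d\log2$, and $V(u)\le Cd$ by Lemma \ref{Vlemma}(b).

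On the other hand, let the digits be independent with $\P(\beta_j=0)=(1+b)/2$, where $b=\sqrt{d/l}$. Then $D(u)\asymp lb^2=d$ and
$$
\bigl|\E e^{i\pi\nu/2^j}\bigr|=\prod_{r=0}^j\Bigl|\frac{1+b}2+\frac{1-b}2e^{i\pi/2^r}\Bigr|\ge b\prod_{r\ge1}\cos\frac\pi{2^{r+1}}=\frac{2b}\pi.
$$
By \eqref{fourier}, $V(u)\ge c\sqrt{dl}$.
\end{example}

\begin{example}
Finally we show that the rate in Theorem \ref{geo} is not stable under small changes of the geometric law. Let $l\ge3$ be odd and $p=2^{-l}$. On the $l$th block put $g(n)=1$ if the majority of the digits $\beta_0,\dots,\beta_{l-1}$ of $n$ are zero, and $g(n)=-1$ otherwise. Let $u^0$ be the uniform law on the block and $u=(1+g)u^0$. Then $D(u)=\log2$, so that $V(u)\le C\sqrt l$.

Let $2\le j<l$ and $n'=\sum_{r<j}2^r\beta_r$. We have $\sin(\pi n/2^j)=(-1)^{\beta_j}\sin(\pi n'/2^j)$. The last sine is nonnegative, and it is at least $2^{-1/2}$ if $\beta_{j-1}\ne\beta_{j-2}$. The average of $(1+g)(-1)^{\beta_j}$ over $\beta_j$ is one if the other $l-1$ digits are tied, and zero otherwise. Hence
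$$
\sum_nu_n\sin(\pi n/2^j)\ge2^{-3/2}\binom{l-3}{(l-3)/2}2^{-(l-3)}\ge\frac c{\sqrt l}.
$$
By \eqref{fourier} we conclude that $V(u)\asymp\sqrt l$.

Now let $0<\eta\le1$ and
$$
\P(\nu=n):=p(1-p)^{n-1}+\frac\eta{16}(u_n-u_n^0),\qquad n\ge1.
$$
On the block $|u_n-u_n^0|=p$ and $(1-p)^{n-1}\ge1/16$. So this is a probability, and its ratio to the geometric law lies between $1-\eta$ and $1+\eta$ at every point. By Example \ref{logconc}, the geometric law and $u^0$ contribute $O(\sqrt p)$ to $V(v)$. By \eqref{block}, the term $\eta u/16$ contributes a quantity of order $\eta\sqrt{pl}$. Since also $V(v)\ge\|v\|\ge c\sqrt p$, Theorem \ref{kolm} gives
$$
\delta(\nu)\asymp\sqrt p\,\bigl(1+\eta\sqrt{\log(1/p)}\bigr).
$$
With $\eta=l^{-1/4}$ the point probabilities are uniformly equivalent to the geometric ones as $l\to\infty$, and yet $\delta(\nu)/\sqrt p\to\infty$.
\end{example}

\begin{thebibliography}{99}

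\bibitem{Az} K.~Azuma, \emph{Weighted sums of certain dependent random variables}, T\^ohoku Math. J. \textbf{19} (1967), 357--367.

\bibitem{Bol} E.~Bolthausen, \emph{Exact convergence rates in some martingale central limit theorems}, Ann. Probab. \textbf{10} (1982), 672--688.

\bibitem{DMP} J.~Dedecker, F.~Merlev\`ede and M.~Peligrad, \emph{Rates in the central limit theorem for random projections of martingales}, arXiv:2402.05632.

\bibitem{Doe} C.~D\"obler, \emph{On rates of convergence and Berry--Esseen bounds for random sums of centered random variables with finite third moments}, arXiv:1212.5401.

\bibitem{EL} P.~Eichelsbacher and M.~L\"owe, \emph{Lindeberg's method for moderate deviations and random summation}, arXiv:1705.03837.

\bibitem{FGL} X.~Fan, I.~Grama and Q.~Liu, \emph{Cram\'er large deviation expansions for martingales under Bernstein's condition}, Stochastic Process. Appl. \textbf{123} (2013), 3919--3942.

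\bibitem{FS} X.~Fan and Q.-M.~Shao, \emph{Cram\'er's moderate deviations for martingales with applications}, arXiv:2204.02562.

\bibitem{FKS} X.~Fang, Y.~Koike and Z.-Y.~Su, \emph{Martingale central limit theorems in $p$-Wasserstein distance}, arXiv:2609.11557.

\bibitem{GH} I.~Grama and E.~Haeusler, \emph{Large deviations for martingales via Cram\'er's method}, Stochastic Process. Appl. \textbf{85} (2000), 279--293.

\bibitem{KD} V.~Yu.~Korolev and A.~V.~Dorofeeva, \emph{Bounds of the accuracy of the normal approximation to the distributions of random sums under relaxed moment conditions}, arXiv:1507.00979.

\bibitem{Lin} J.~W.~Lindeberg, \emph{Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung}, Math. Z. \textbf{15} (1922), 211--225.

\bibitem{Ne} A.~Neyman, \emph{The maximal variation of martingales of probabilities and repeated games with incomplete information}, J. Theoret. Probab. \textbf{26} (2013), 557--567.

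\bibitem{Pet} V.~V.~Petrov, \emph{Sums of independent random variables}, Springer, 1975.

\bibitem{Pis} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. \textbf{1206}, Springer, 1986, 167--241.

\bibitem{Ry} V.~S.~Rychkov, \emph{On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains}, J. London Math. Soc. \textbf{60} (1999), 237--257.

\bibitem{St} E.~M.~Stein, \emph{Note on the class $L\log L$}, Studia Math. \textbf{32} (1969), 305--310.

\bibitem{Tri} H.~Triebel, \emph{Theory of function spaces II}, Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
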